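# Positive realness under reversible switching and its application to almost sure stability analysis of planar linear time-varying systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the growth of a Markov switched time-varying system depends on the transition rates. The subsystems are planar and linear, with arbitrary bounded piecewise continuous coefficients. The mean logarithmic growth of a solution with uniformly distributed initial direction is the sum of a trace term and a nonnegative term, called the mean distortion. For reversible switching, which includes every irreducible two-mode chain, we prove that the mean distortion over any time interval is a positive real function of the switching rate. For periodic coefficients, the same holds for the almost sure Lyapunov exponent minus its trace term, and every positive real function is a limit of positive multiples of such functions. For any two irreducible generators with the same stationary distribution, the mean distortions agree up to an explicit factor that does not depend on the subsystems. This factor is optimal for reversible pairs. We deduce a robustness margin and an explicit criterion for almost sure exponential stability that allows all subsystems to be unstable.

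## I. Introduction

Randomly switched systems describe plants whose structure changes at unpredictable instants. Their moments and their sample paths may behave differently [2], and almost sure stability is the notion that describes an observed trajectory. For linear time-invariant subsystems it is decided by the sign of a Lyapunov exponent [3]. This exponent is rarely available in closed form, so most criteria rely on multiple Lyapunov functions [4], [5].

For time-varying subsystems, Liu, He and Jiang [1] use functions satisfying
$$\dot V_i\le\lambda_i(t)V_i,\qquad V_i\le\mu_{ij}V_j. \tag{1}$$
They require each $\lambda_i$ to be a mean uniformly stable function (MUSF), that is,
$$\int_t^{t+S}\lambda_i(h)\,\mathrm dh\le\varphi_i(S)\quad\text{for all }t, \tag{2}$$
and they average $\varphi_i$ over the sojourn time $S$. Suppose that the signal is a Markov chain with generator $\nu Q$, where $\nu>0$ is the switching rate. With $q_i=|q_{ii}|$ and stationary distribution $\pi$, their condition (M.4) becomes
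$$\sum_i\pi_i\Big[(\nu q_i)^2\int_0^\infty e^{-\nu q_is}\varphi_i(s)\,\mathrm ds+\nu\sum_jq_{ij}\ln\mu_{ij}\Big]<0. \tag{3}$$
The time variation enters (3) only through Laplace transforms. For polynomially bounded $\varphi_i$, the left side is therefore analytic on the whole half-plane $\operatorname{Re}\nu>0$, however irregular the subsystems are. We ask whether the true growth rate has such a structure too, and if so, which functions of $\nu$ can occur.

Earlier work shows that the dependence on $\nu$ is delicate, even for constant matrices. Stable planar subsystems can be destabilized by fast switching [6] or by switching at intermediate rates [7]. Arbitrarily many stability transitions are obtained in [7] by increasing the dimension, and [8] turns to Gamma distributed sojourn times to obtain several in the plane. Expansions for large $\nu$ are given in [9]. For random matrix products, Peres [10] proved analytic dependence on the probabilities. Recent work gives explicit polydiscs [11] and treats quasi-periodic coefficients [12]. These domains of analyticity depend on the matrices, and the results require a stationary model.

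To our knowledge, no law for the dependence on the transition rates is known that holds for all planar linear subsystems and all time variations. For this class, our contributions are as follows.

- Under reversible switching, the mean distortion is a *positive real* function of $\nu$, like the impedance of a passive network (Theorem 6). No hyperbolicity or irreducibility of the matrices is assumed.
- Periodic systems realize every positive real function up to scaling and limits (Theorem 7). They also realize every pattern of stability and instability at finitely many rates (Corollary 8).
- Two generators with the same stationary distribution have comparable mean distortions. The constant depends only on the generators and is optimal when both are reversible (Theorem 9).
- The comparison gives a stability margin (Corollary 10). It also turns a fast-switching expansion into a bound valid at every rate (Theorem 11). This criterion covers planar linear systems whose subsystems are all unstable, a situation left for future work in [1].

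The proofs use the Hilbertian kernels on hyperbolic space of Faraut and Harzallah [13]. Unitary representations are an established tool for proving growth of random products, including nonstationary ones [14]. Here they are used to control the dependence on the generator. The closest analogue we know is the Stieltjes representation of effective diffusivity [15].

Section II sets up the model. Section III begins with an illustrative example and then proves the results. Section IV gives applications and counterexamples, and Section V concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the induced matrix norm or a Hilbert space norm. Inner products are linear in the second argument, and $\mathrm i=\sqrt{-1}$. We write $D=\operatorname{diag}(1,-1)$ and $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The traceless part of a $2\times2$ matrix $A$ is $A^0=A-\frac12(\operatorname{tr}A)I$.

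## II. Model formulation and preliminaries

Consider the system
$$\dot x(t)=A_{r(t)}(t)x(t),\qquad x(t)\in\mathbb R^2,\quad t\ge0, \tag{4}$$
with transition matrix $\Phi(t,s)$. The $A_i$ are piecewise continuous and satisfy $\|A_i(t)\|\le K$. We call (4) *periodic* if the $A_i$ have a common period, which includes constant matrices.

The signal $r$ is an irreducible Markov chain on $\mathbb S=\{1,\dots,N\}$, $N\ge2$, with generator $Q=[q_{ij}]$ and stationary distribution $\pi$. The expectation $\mathbb E_Q$ refers to the stationary chain. Since every $\pi_i$ is positive, almost sure statements hold for every initial mode.

Equip $\mathbb C^N$ with $\langle f,g\rangle=\sum_i\pi_i\bar f_ig_i$. The adjoint $Q^*$ has entries $q^*_{ji}=\pi_iq_{ij}/\pi_j$, and the Dirichlet form is
$$\mathcal E_Q(f)=-\operatorname{Re}\langle f,Qf\rangle=\frac12\sum_{i,j}\pi_iq_{ij}|f_i-f_j|^2. \tag{5}$$
The chain is *reversible* if $Q^*=Q$. This always holds when $N=2$.

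**Definition 1.** System (4) is said to be

1. almost surely globally exponentially stable (GES a.s.), if $\limsup_{t\to\infty}t^{-1}\ln\|\Phi(t,0)\|<0$ a.s.;
2. almost surely exponentially stable uniformly in the initial time (UES a.s.), if for some $\lambda>0$ the overshoots $M_s=\sup_{t\ge s}e^{\lambda(t-s)}\|\Phi(t,s)\|$ satisfy $\sup_s\mathbb P[M_s>m]\to0$ as $m\to\infty$.

**Remark 1.** UES a.s. implies GES a.s. In [1], uniformity is expressed by a deterministic bound on the overshoot. Markov sojourn times are unbounded, so no such bound exists once a subsystem is unstable. We therefore ask for uniformity of the distribution of the overshoot.

By subadditivity, the following limit exists and equals the infimum over $T>0$:
$$\beta(Q)=\lim_{T\to\infty}\frac1T\sup_{s\ge0}\mathbb E_Q\ln\|\Phi(s+T,s)\|. \tag{6}$$
The next lemma is a routine time-varying version of the criterion in [3].

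**Lemma 1.** System (4) is UES a.s. if and only if $\beta(Q)<0$. If (4) is periodic, then $t^{-1}\ln\|\Phi(t,0)\|\to\beta(Q)$ a.s. and in mean.

*Proof.* Let $\beta=\beta(Q)<0$. Choose $T_0$ with $K\sum_j|(e^{T_0Q})_{ij}-\pi_j|\le|\beta|/2$ for all $i$, and put $T_1=T_0+T$. Then
$$\mathbb E\big[\ln\|\Phi(s+T_1,s)\|\ \big|\ r(s)=i\big]\le KT_0+\mathbb E_Q\ln\|\Phi(s+T_1,s+T_0)\|+|\beta|T/2.$$
For large $T$, this is at most $-1$ for all $s$ and $i$. The logarithm on the left is bounded by $KT_1$ in modulus, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence there are $\alpha>0$ and $\varrho<1$ such that
$$\mathbb E\big[\|\Phi(s+T_1,s)\|^\alpha\ \big|\ r(s)=i\big]\le\varrho\quad\text{for all }s,i.$$
The Markov property gives $\mathbb E\|\Phi(s+nT_1,s)\|^\alpha\le\varrho^n$. Thus
$$\mathbb EM_s^\alpha\le e^{(\lambda+K)\alpha T_1}\sum_{n\ge0}(e^{\lambda\alpha T_1}\varrho)^n,$$
which is finite for small $\lambda$. Markov's inequality gives UES a.s.

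Conversely, for $m\ge1$,
$$\mathbb E_Q\ln\|\Phi(s+T,s)\|\le\ln m-\lambda T+(\lambda+K)T\,\mathbb P[M_s>m].$$
Taking $m$ large shows that UES a.s. implies $\beta<0$.

If the period is $T_p$, Kingman's subadditive ergodic theorem applies to the time-$T_p$ shift of the stationary chain, which is ergodic. The limit equals $\beta$, because the expectation in (6) is periodic in $s$ and differs from its value at $s=0$ by at most $2KT_p$. ∎

We now separate the change of area from the change of shape. The matrix $\Psi=\Phi/\sqrt{\det\Phi}\in SL(2,\mathbb R)$ is the transition matrix for the coefficients $A_i^0$. Put
$$\tau(t)=\tfrac12\sum_i\pi_i\operatorname{tr}A_i(t).$$

For $g\in SL(2,\mathbb R)$, let $\psi(g)$ be the average of $\ln|gx|$ over the unit circle. Identify $\mathbb R^2$ with $\mathbb C$ and write $g\zeta=a\zeta+b\bar\zeta$. Then $|a|^2-|b|^2=1$, and the singular values of $g$ are $|a|\pm|b|$. Jensen's formula gives
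$$\psi(g)=\ln|a|=\ln\frac{\|g\|+\|g\|^{-1}}2=\frac12\ln\frac{\operatorname{tr}(gg^T)+2}4\ge0. \tag{7}$$

**Definition 2.** The *mean distortion* of (4) on $[s,t]$ is $G_{t,s}(Q)=\mathbb E_Q\,\psi(\Psi(t,s))$.

If $x(s)$ is uniform on the unit circle and independent of $r$, Liouville's formula gives $\mathbb E\ln|x(t)|=\int_s^t\tau+G_{t,s}(Q)$. By (7),
$$0\le\mathbb E_Q\ln\|\Phi(t,s)\|-\int_s^t\tau(h)\,\mathrm dh-G_{t,s}(Q)\le\ln2. \tag{8}$$
For a periodic system, let $\bar\tau$ be the time average of $\tau$. Its almost sure Lyapunov exponent is then
$$\beta(Q)=\bar\tau+\ell(Q),\qquad \ell(Q)=\lim_{t\to\infty}G_{t,0}(Q)/t. \tag{9}$$

**Definition 3.** A function $F:(0,\infty)\to\mathbb R$ is *positive real* if it extends analytically to $\operatorname{Re}z>0$ with $\operatorname{Re}F(z)\ge0$ there.

**Lemma 2 ([16]).** $F$ is positive real if and only if
$$F(z)=\int_{[0,\infty]}\frac{z(1+\omega^2)}{z^2+\omega^2}\,\rho(\mathrm d\omega) \tag{10}$$
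for a finite measure $\rho\ge0$, where the integrand equals $z$ at $\omega=\infty$.

The mass of $\rho$ is $F(1)$. By weak compactness, a sequence of positive real functions that is bounded at $z=1$ has a subsequence converging locally uniformly to a positive real function. In particular, a finite pointwise limit on $(0,\infty)$ of positive real functions is positive real, and the convergence is locally uniform.

## III. Main results

### A. An illustrative example

We first compute the exponent of a weakly perturbed oscillator, using the small-noise method of [17]. Fix $f\in\mathbb R^N$ with $\sum_i\pi_if_i=0$, frequencies $\omega_1,\dots,\omega_m>0$, and weights $d_1,\dots,d_m>0$ with sum $1$. Divide a period of length $\varepsilon^{-2}$ into phases of lengths $d_l\varepsilon^{-2}$, and set
$$A_i(t)=\tfrac12\omega_lJ+\varepsilon f_iD\quad\text{during phase }l. \tag{11}$$

**Lemma 3.** System (11) satisfies
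$$\lim_{\varepsilon\to0}\varepsilon^{-2}\ell(Q)=\sum_ld_l\,c_Q(f,\omega_l),\qquad c_Q(f,\omega)=\operatorname{Re}\langle f,(-Q-\mathrm i\omega)^{-1}f\rangle.$$

*Proof.* Consider a phase with frequency $\omega$, and let $\vartheta$ be twice the polar angle of $x$. Then
$$\dot\vartheta=\omega-2\varepsilon f_r\sin\vartheta,\qquad\frac{\mathrm d}{\mathrm dt}\ln|x|=\varepsilon f_r\cos\vartheta.$$
The generator of $(\vartheta,r)$ is $\mathcal L_0+\varepsilon\mathcal L_1$, where $\mathcal L_0=\omega\partial_\vartheta+Q$ and $\mathcal L_1=-2f_i\sin\vartheta\,\partial_\vartheta$.

Put $g=(-Q-\mathrm i\omega)^{-1}f$ and $u_1=\operatorname{Re}(g_ie^{\mathrm i\vartheta})$. Then $\mathcal L_0u_1=-f_i\cos\vartheta$, and
$$\mathcal L_1u_1=2f_i\big(\operatorname{Re}g_i\,\sin^2\vartheta+\operatorname{Im}g_i\,\sin\vartheta\cos\vartheta\big).$$
This function contains only the harmonics $0$ and $\pm2$. Its average over $\vartheta$ and $\pi$ is $c=c_Q(f,\omega)$. Since $Q\pm2\mathrm i\omega$ is invertible, and $Q$ is invertible on vectors of mean zero, some trigonometric polynomial $u_2$ solves $\mathcal L_0u_2=c-\mathcal L_1u_1$. Hence
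$$\varepsilon f_i\cos\vartheta+(\mathcal L_0+\varepsilon\mathcal L_1)(\varepsilon u_1+\varepsilon^2u_2)=\varepsilon^2c+O(\varepsilon^3).$$
By Dynkin's formula, the expected increase of $\ln|x|$ during phase $l$ is $d_lc_Q(f,\omega_l)+O(\varepsilon)$, uniformly in the angle and mode at its start. Sum over the phases, average over the initial direction, and use (9). ∎

Suppose that $Q$ is reversible, and choose $f$ with $Qf=-\gamma f$, $\gamma>0$ and $\langle f,f\rangle=1$. Then
$$c_{\nu Q}(f,\gamma\omega)=\frac1\gamma\,\frac{\nu}{\nu^2+\omega^2}. \tag{12}$$

**Remark 2.** The right side of (12) is the impedance of a parallel LC circuit, with the switching rate as the Laplace variable. Time variation adds these impedances. We show below that positive realness persists without any smallness assumption.

### B. A contractive evolution associated with the system

The following lemma is classical (see [13]). We include its short proof.

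**Lemma 4.** For each $\eta>0$, there are a strongly continuous unitary representation $U$ of $SL(2,\mathbb R)$ on a complex Hilbert space $\mathcal H$ and a unit vector $v$ such that $\langle v,U(g)v\rangle=e^{-\eta\psi(g)}$ for all $g$.

*Proof.* For $g\zeta=a\zeta+b\bar\zeta$, put $\xi=b/\bar a$. Then $|a|^{-2}=1-|\xi|^2$ and $g^{-1}\zeta=\bar a\zeta-b\bar\zeta$. The coefficient of $\zeta$ in $g_1^{-1}g_2\zeta$ is $\bar a_1a_2(1-\xi_1\bar\xi_2)$. By (7),
$$2\psi(g_1^{-1}g_2)=\ln\frac{|1-\xi_1\bar\xi_2|^2}{(1-|\xi_1|^2)(1-|\xi_2|^2)}=\sum_{n\ge1}\frac{|\xi_1^n-\xi_2^n|^2}{n}.$$
This is a squared Hilbert space distance. By Schoenberg's theorem, $e^{-\eta\psi}$ is positive definite on the group. It is continuous and equals $1$ at the identity, so the GNS construction gives $U$ and $v$. Both results are in [18, App. C]. ∎

Fix $s<t$ and $\eta>0$. Give $\mathcal H^N$ the inner product $\sum_i\pi_i\langle u_i,w_i\rangle$, and let $N\times N$ matrices act on the mode index. Formula (5) remains valid on this space, and $\mathbf v=(v,\dots,v)$ is a unit vector.

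Let $\dot X_i=A_i^0X_i$ with $X_i(s)=I$, and define the unitary operators
$$W(h)=\operatorname{diag}\big(U(X_1(h)),\dots,U(X_N(h))\big).$$
For a complex $N\times N$ matrix $M$, define $y_M$ and $p(M)$ by
$$\dot y_M=W^*MWy_M,\qquad y_M(s)=\mathbf v,\qquad p(M)=\langle\mathbf v,W(t)y_M(t)\rangle. \tag{13}$$
The coefficient $W^*MW$ is bounded and strongly continuous. The Picard series therefore gives a unique $C^1$ solution, and shows that $z\mapsto p(zM)$ is entire. Moreover,
$$\frac{\mathrm d}{\mathrm dh}\|y_M\|^2=2\operatorname{Re}\langle Wy_M,MWy_M\rangle. \tag{14}$$

**Lemma 5.** $p(Q^*)=\mathbb E_Q\,e^{-\eta\psi(\Psi(t,s))}$.

*Proof.* The unit vector $Z(h)=U\big(X_{r(h)}(h)^{-1}\Psi(h,s)\big)v$ is constant between switches. At a switch from $i$ to $j$ at time $h$, it is multiplied by $U(X_j(h))^*U(X_i(h))$.

Define $y$ by $\pi_jy_j(h)=\mathbb E_Q[Z(h)1_{r(h)=j}]$. This function is continuous, and $y(s)=\mathbf v$. By the Markov property and strong continuity, its right derivative satisfies
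$$\pi_j\dot y_j=q_{jj}\pi_jy_j+\sum_{i\ne j}\pi_iq_{ij}\,U(X_j)^*U(X_i)\,y_i.$$
The right side is continuous, so $y$ solves (13) with $M=Q^*$. Consequently
$$p(Q^*)=\sum_j\pi_j\langle v,U(X_j(t))y_j(t)\rangle=\mathbb E_Q\langle v,U(\Psi(t,s))v\rangle,$$
and Lemma 4 completes the proof. ∎

**Remark 3.** The subsystems enter (13) only through unitary operators, and all dissipation comes from the switching. This is why the estimates below do not depend on the subsystems or their time variation.

### C. Positive realness under reversible Markov switching

**Theorem 6.** Let $Q$ be reversible. Then the following hold for system (4).

1. For all $s<t$, the function $\nu\mapsto G_{t,s}(\nu Q)$ is positive real.
2. If (4) is periodic, then $\nu\mapsto\ell(\nu Q)=\beta(\nu Q)-\bar\tau$ is positive real.
3. In general, there is a set $\mathcal F$ of pairs $(c,F)$, with $c\in\mathbb R$ and $F$ positive real, such that $\beta(\nu Q)=\max_{(c,F)\in\mathcal F}\,(c+F(\nu))$ for all $\nu>0$.

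*Proof.* Let $n$ be the number of switches in $(s,t]$, and put
$$L_z=z^n\exp\Big((1-z)\int_s^t|q_{r(h)r(h)}|\,\mathrm dh\Big).$$
For $\nu>0$, $L_\nu$ is the density of the path law on $[s,t]$ under $\nu Q$ with respect to the law under $Q$. The variable $n$ is dominated by a Poisson variable. Hence $z\mapsto\mathbb E_Q[L_zH]$ is entire for every bounded path functional $H$.

The functional $\psi=\psi(\Psi(t,s))$ is bounded, so $F(z)=\mathbb E_Q[L_z\psi]$ is an entire extension of $G_{t,s}(\nu Q)$. Since $Q^*=Q$, Lemma 5 gives
$$\frac{1-p(zQ)}{\eta}=\mathbb E_Q\Big[L_z\,\frac{1-e^{-\eta\psi}}{\eta}\Big] \tag{15}$$
for $z>0$. Both sides are entire, so (15) holds for all $z$.

Let $\operatorname{Re}z>0$ and $y=y_{zQ}$. As $Q$ is self-adjoint, (14) becomes
$$\frac{\mathrm d}{\mathrm dh}\|y\|^2=-2(\operatorname{Re}z)\,\mathcal E_Q(Wy)\le0.$$
Thus $|p(zQ)|\le1$, and the left side of (15) has nonnegative real part. As $\eta\to0$, the right side tends to $F(z)$ by dominated convergence. This proves 1).

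Statement 2) follows from (9), because pointwise limits preserve positive realness.

For 3), let $\mathcal F$ consist of all limits of
$$\Big(\frac1{T_k}\int_{s_k}^{s_k+T_k}\tau,\quad \nu\mapsto\frac1{T_k}G_{s_k+T_k,s_k}(\nu Q)\Big),\qquad s_k\ge0,\quad T_k\to\infty.$$
By (8), both entries are bounded by $2K$ for $\nu>0$, so every such sequence has a convergent subsequence. By (6) and (8), each limit satisfies $c+F(\nu)\le\beta(\nu Q)$. For a given $\nu$, a sequence that asymptotically attains (6) gives equality. ∎

The next result shows that no smaller closed cone of functions can replace the positive real ones.

**Theorem 7.** Fix any reversible $Q$. A function $F:(0,\infty)\to\mathbb R$ is positive real if and only if there are constants $c_k>0$ and periodic systems (4), with exponents $\ell_k$ as in (9), such that $c_k\ell_k(\nu Q)\to F(\nu)$ for every $\nu>0$.

*Proof.* Every such limit is positive real by Theorem 6. For the converse, first consider a finite sum
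$$F_0(\nu)=\sum_{l=1}^m\frac{a_l\,\nu}{\nu^2+\omega_l^2},\qquad a_l,\omega_l>0. \tag{16}$$
Take (11) with $f$ as in (12), frequencies $\gamma\omega_l$ and weights $d_l=a_l/\sum_ka_k$. Lemma 3 gives
$$\varepsilon^{-2}\ell(\nu Q)\to cF_0(\nu)\quad\text{for all }\nu>0,\qquad c=\Big(\gamma\sum_ka_k\Big)^{-1}. \tag{17}$$
The measure in (10) is a weak limit of measures with finite support in $(0,\infty)$. Thus every positive real function is a limit of sums (16). All these limits are locally uniform, so a diagonal sequence completes the proof. ∎

**Corollary 8.** Fix a reversible $Q$ and disjoint finite sets $E_-,E_+\subset(0,\infty)$. There is a periodic system (4) whose almost sure Lyapunov exponent under $\nu Q$ is negative for $\nu\in E_-$ and positive for $\nu\in E_+$. All its subsystems and its averaged system $\dot x=\sum_i\pi_iA_i(t)x$ can be taken exponentially stable.

*Proof.* Choose a real polynomial $R$ such that $R(\frac{\nu-1}{\nu+1})$ is negative on $E_-$ and positive on $E_+$. Scale it so that $|R|\le1$ on the unit disc. Then $1+R(\frac{z-1}{z+1})$ is positive real. Hence some sum (16) satisfies $F_0<1$ on $E_-$ and $F_0>1$ on $E_+$.

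Take the system in (17) and subtract $c\varepsilon^2I$ from every $A_i$. Then $\varepsilon^{-2}\beta(\nu Q)\to c(F_0(\nu)-1)$, which gives the required signs for small $\varepsilon$.

A traceless matrix $B$ generates a flow that preserves $x^TJBx$. For the matrices (11), this form is proportional to $(1+O(\varepsilon))|x|^2$. After the subtraction, each subsystem therefore has a monodromy matrix of norm at most $e^{-c}(1+O(\varepsilon))<1$. The averaged system is a rotation multiplied by $e^{-c\varepsilon^2t}$. ∎

### D. Comparison of Markov switching signals

Let $Q$ and $Q'$ be irreducible generators with the same stationary distribution, not necessarily reversible. Let $\delta$ be the smallest constant such that
$$|\langle f,(Q-Q')g\rangle|\le\delta\sqrt{\mathcal E_Q(f)\,\mathcal E_{Q'}(g)}\qquad\text{for all }f,g\in\mathbb C^N. \tag{18}$$
Both sides are unchanged when constants are added to $f$ or $g$, and the Dirichlet forms are positive definite modulo constants. Thus $\delta$ is finite. Define $\kappa=\kappa(Q,Q')\ge1$ by
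$$\kappa+\kappa^{-1}=2+\delta^2. \tag{19}$$

**Theorem 9.** For such $Q$ and $Q'$, every system (4) satisfies
$$\kappa^{-1}G_{t,s}(Q)\le G_{t,s}(Q')\le\kappa\,G_{t,s}(Q)\qquad\text{for all }s<t. \tag{20}$$
If both generators are reversible, then $\kappa$ is the smallest constant with $\kappa^{-1}\mathcal E_Q\le\mathcal E_{Q'}\le\kappa\,\mathcal E_Q$. In this case it is optimal: the supremum of $\ell(Q')/\ell(Q)$ over time-invariant systems with $\ell(Q)>0$ equals $\kappa$.

*Proof.* Put $y=y_{Q^*}$, $p=p(Q^*)$ and $p'=p(Q'^*)$. By Lemma 5, $p,p'\in(0,1]$. Let $w$ solve the backward equation
$$\dot w=-W^*Q'Ww,\qquad w(t)=W(t)^*\mathbf v.$$
Then $\langle w,y_{Q'^*}\rangle$ is constant, so $p'=\langle w(s),\mathbf v\rangle$. Also $p=\langle w(t),y(t)\rangle$. Differentiating $\langle w,y\rangle$ gives
$$p-p'=\int_s^t\langle(Q-Q')Ww,\,Wy\rangle\,\mathrm dh. \tag{21}$$
Identity (14) and its analogue for $w$ give
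$$2\int_s^t\mathcal E_Q(Wy)\,\mathrm dh=1-\|y(t)\|^2\le1-p^2,$$
$$2\int_s^t\mathcal E_{Q'}(Ww)\,\mathrm dh=1-\|w(s)\|^2\le1-p'^2.$$
Inequality (18) extends to $\mathcal H^N$ by expansion in an orthonormal basis of $\mathcal H$ and the Cauchy–Schwarz inequality. Apply it in (21), and then use Cauchy–Schwarz in $h$. This yields
$$|p-p'|\le\frac\delta2\sqrt{(1-p^2)(1-p'^2)}.$$
Write $G$ and $G'$ for the two mean distortions. By Lemma 5, $p=1-\eta G+o(\eta)$ and $p'=1-\eta G'+o(\eta)$. Dividing by $\eta$ and letting $\eta\to0$, we obtain
$$|G-G'|\le\delta\sqrt{GG'}.$$
Either both numbers vanish, or $G/G'+G'/G\le2+\delta^2$. This proves (20).

Now let both generators be reversible. Diagonalize their Dirichlet forms simultaneously on the real vectors of mean zero, so that $\mathcal E_Q=\sum_k|z_k|^2$ and $\mathcal E_{Q'}=\sum_k\chi_k|z_k|^2$. Then $\delta=\max_k|\chi_k-1|/\sqrt{\chi_k}$, and so $\kappa=\max_k\max(\chi_k,\chi_k^{-1})$.

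By Lemma 3 with $m=1$, each ratio $c_{Q'}(f,\omega)/c_Q(f,\omega)$ with $f\ne0$ is a limit of ratios $\ell(Q')/\ell(Q)$ of time-invariant systems. Reversibility gives
$$c_Q(f,\omega)=\langle f,-Q(Q^2+\omega^2)^{-1}f\rangle>0.$$
As $\omega\to\infty$, the ratio tends to $\mathcal E_{Q'}(f)/\mathcal E_Q(f)$, whose maximum is $\max_k\chi_k$. As $\omega\to0$, it tends to the ratio of the dual forms, $\langle f,(-Q')^{-1}f\rangle/\langle f,(-Q)^{-1}f\rangle$, whose maximum is $\max_k\chi_k^{-1}$. ∎

**Remark 4.** For reversible $Q$, Theorem 9 says that $\nu\,G_{t,s}(\nu Q)$ is nondecreasing in $\nu$ and $G_{t,s}(\nu Q)/\nu$ is nonincreasing. Doubling the switching rate can at most double or halve the mean distortion. The same holds for $\ell$ in the periodic case.

### E. Almost sure stability of time-varying systems with Markov switching

Let $\underline\tau=\lim_{T\to\infty}\inf_sT^{-1}\int_s^{s+T}\tau$, which exists by superadditivity. By (8), $\underline\tau\le\beta(Q)$.

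**Corollary 10.** If $Q$ and $Q'$ are irreducible with the same stationary distribution, then system (4) satisfies
$$\beta(Q')-\underline\tau\le\kappa(Q,Q')\,\big(\beta(Q)-\underline\tau\big). \tag{22}$$
In particular, if (4) is UES a.s. under $Q$, it is UES a.s. under every such $Q'$ with
$$\kappa(Q,Q')<\frac{|\underline\tau|}{|\underline\tau|-|\beta(Q)|},$$
where the right side is $+\infty$ if the denominator vanishes.

*Proof.* On every interval, (20) gives
$$\int\tau+G(Q')\le\kappa\Big(\int\tau+G(Q)\Big)-(\kappa-1)\int\tau.$$
Apply (6), (8) and Lemma 1. ∎

We next give a criterion that requires no knowledge of $\beta$ at any rate. Let $\bar\Phi$ be the transition matrix for $\bar A(t)=\sum_i\pi_iA_i(t)$, and put
$$B_i(h,s)=\bar\Phi(h,s)^{-1}\big(A_i(h)-\bar A(h)\big)\bar\Phi(h,s).$$
Let $\Sigma_i$ be the symmetric part of $B_i^0$, and let $\hat Q=[\hat q_{ij}]=(Q+Q^*)/2$. Since $\sum_i\pi_i\Sigma_i=0$, the linear equations
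$$-\sum_j\hat q_{ij}Y_j=\Sigma_i,\qquad\sum_i\pi_iY_i=0$$
have a unique solution. Define $\sigma(h,s)=\frac12\sum_i\pi_i\operatorname{tr}(\Sigma_iY_i)$. Replacing $Q$ by $\nu Q$ divides $\sigma$ by $\nu$.

**Theorem 11.** For every irreducible $Q$ and all $s<t$, system (4) satisfies
$$\mathbb E_Q\ln\|\Phi(t,s)\|\le\ln\big(2\|\bar\Phi(t,s)\|\big)+\int_s^t\sigma(h,s)\,\mathrm dh. \tag{23}$$
If for some $T>0$ the right side with $t=s+T$ has a negative supremum over $s\ge0$, then (4) is UES a.s.

*Proof.* Fix $s$ and $t$. We have $\Phi=\bar\Phi\tilde\Phi$, where $\tilde\Phi$ is the transition matrix for the coefficients $B_i(\cdot,s)$. Let $\tilde\Psi$ be its normalization and $\tilde G$ its mean distortion on $[s,t]$. The trace term of this system vanishes because $\sum_i\pi_iB_i=0$. By (8), it suffices to prove $\tilde G(Q)\le\int_s^t\sigma$.

We compare $Q$ with $\nu\hat Q$ for large $\nu$. Since $\mathcal E_{\nu\hat Q}=\nu\mathcal E_Q$, the constant in (18) is at most $(\nu+C)/\sqrt\nu$, with $C$ independent of $\nu$. Thus $\kappa(Q,\nu\hat Q)\le\nu+O(1)$. Also, (7) gives $\psi(g)\le(\operatorname{tr}(gg^T)-2)/8$. Theorem 9 therefore yields
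$$\tilde G(Q)\le\frac{\nu+O(1)}8\big(\operatorname{tr}\bar P(t)-2\big), \tag{24}$$
where
$$P_i(h)=\mathbb E_{\nu\hat Q}\big[\tilde\Psi(h,s)\tilde\Psi(h,s)^T\ \big|\ r(h)=i\big],\qquad\bar P=\sum_i\pi_iP_i.$$

These moments are bounded on $[s,t]$ uniformly in $\nu$. Write $\mathcal B_iP=B_i^0P+P(B_i^0)^T$. Since $\hat Q$ is reversible, the moment equations are
$$\dot P_i=\mathcal B_iP_i+\nu\sum_j\hat q_{ij}P_j,\qquad P_i(s)=I.$$
Let $\Pi$ subtract the $\pi$-mean, and put $\Delta=\Pi P$. Then
$$\Delta(h)=\int_s^he^{\nu(h-u)\hat Q}\,\Pi(\mathcal BP)(u)\,\mathrm du=O(1/\nu), \tag{25}$$
because $e^{u\hat Q}$ decays exponentially on vectors of mean zero. As $\sum_i\pi_i\mathcal B_i=0$, we also have $\dot{\bar P}=\sum_i\pi_i\mathcal B_i\Delta_i=O(1/\nu)$. It follows that $P_i=I+O(1/\nu)$ and $\mathcal B_iP_i=2\Sigma_i+O(1/\nu)$.

Substituting this in (25) shows that $\nu\Delta_i(h)\to2Y_i(h,s)$ boundedly, at all but finitely many $h$. Hence
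$$\nu\big(\operatorname{tr}\bar P(t)-2\big)=2\int_s^t\sum_i\pi_i\operatorname{tr}(\Sigma_i\,\nu\Delta_i)\,\mathrm dh\ \longrightarrow\ 8\int_s^t\sigma(h,s)\,\mathrm dh.$$
Letting $\nu\to\infty$ in (24) proves (23). The stability claim follows from Lemma 1, since the limit in (6) is an infimum. ∎

**Remark 5.** The coefficient $1$ of the integral in (23) cannot be lowered. For (11) with $m=1$ and reversible $Q$, the matrix $\bar\Phi$ is a rotation and $\sigma=\varepsilon^2\langle f,(-Q)^{-1}f\rangle$. By Lemma 3, $\ell(Q)/\sigma\to1$ when first $\varepsilon\to0$ and then $\omega_1\to0$.

### F. Semi-Markov and renewal process switching

**Corollary 12.** Let the coefficients of (4) be periodic, and let $r$ be semi-Markov with an irreducible reversible embedded chain. Suppose that the sojourn time in each mode is independent of the next mode and is a finite mixture of exponential laws. If all sojourn times are divided by $\nu$, then the almost sure Lyapunov exponent is $\bar\tau$ plus a positive real function of $\nu$. Here $\bar\tau$ is computed from the long-run fractions of time spent in the modes.

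*Proof.* Let the embedded chain be $[p_{ij}]$, with stationary distribution $\bar\pi$. Let the mixture in mode $i$ have weights $d_{ik}>0$ and rates $a_{ik}$. The pair consisting of the mode and the active component is a Markov chain, with rate $\nu a_{ik}p_{ij}d_{jl}$ from $(i,k)$ to $(j,l)\ne(i,k)$. It satisfies detailed balance for the weights $\bar\pi_id_{ik}/a_{ik}$. Apply Theorem 6 to this chain. ∎

Renewal switching with independently drawn modes and such sojourn times is the case $p_{ij}=p_j$.

## IV. Numerical examples

**Example 1.** Let $Q=\begin{bmatrix}-1&1\\1&-1\end{bmatrix}$ and
$$A_{1,2}(t)=-\tfrac12I+\omega(t)J\pm D,$$
where $\omega$ is any piecewise continuous function with $|\omega(t)|\le3/5$.

In mode 1, the doubled angle satisfies $\dot\vartheta=2\omega-2\sin\vartheta$. The arc $|\vartheta|\le\arcsin(3/5)$ is forward invariant, and on it $\frac{\mathrm d}{\mathrm dt}\ln|x|\ge3/10$. Mode 2 is conjugate to mode 1 by $J$, so both subsystems are exponentially unstable. This forces $\varphi_i\ge0$ in (2). Since also $\mu_{12}\mu_{21}\ge1$, condition (3) fails for every choice of Lyapunov functions.

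On the other hand, $\|\bar\Phi(t,s)\|=e^{-(t-s)/2}$, and $\sigma=1/(2\nu)$ under $\nu Q$. Theorem 11 gives
$$\beta(\nu Q)\le-\frac12+\frac1{2\nu}.$$
The system is therefore UES a.s. for every $\nu>1$ and every such $\omega(\cdot)$.

**Example 2.** Let $N=3$. Let $Q$ have all off-diagonal rates equal to $1/2$, and let $Q'$ be the cycle $1\to2\to3\to1$ with unit rates. On vectors of mean zero, both Dirichlet forms equal $\frac32\langle f,f\rangle$, and $Q-Q'$ has norm $\sqrt3/2$. Hence $\delta=1/\sqrt3$ and $\kappa=(7+\sqrt{13})/6<1.77$.

Take any system (4) with $\underline\tau=-1$ and $\beta(Q)\le-1/2$. By (22), $\beta(Q')<-0.11$. The system remains UES a.s. although three of the six transitions have been removed and the other three doubled.

**Example 3.** The following cases show that the main hypotheses cannot simply be dropped.

1. *Dimension two.* Take a periodic traceless system with nonconstant $\ell(\nu Q)$, and adjoin the equation $\dot x_3=cx_3$ with $\inf\ell<c<\sup\ell$. The top exponent $\max(\ell,c)$ is constant on an interval but not everywhere, so it is not analytic.
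2. *Equal stationary distributions.* For $A_i=f_iD$ we have $\ell=|\sum_i\pi_if_i|$. If $\pi'\ne\pi$, choose $f$ with mean zero under $\pi$ but not under $\pi'$. Then no finite constant works in (20).
3. *Reversibility in Theorem 6.* For the cycle $Q'$ of Example 2 and $f\ne0$, the rational function $\nu\mapsto c_{\nu Q'}(f,\omega)$ has poles at $\pm\mathrm i\omega/\gamma$ and $\pm\mathrm i\omega/\bar\gamma$, where $\gamma=(3+\mathrm i\sqrt3)/2$. Two of them lie in the right half-plane. By Lemma 3 with $m=1$, $\ell(\nu Q')$ is not positive real for small $\varepsilon$.
4. *The sojourn laws in Corollary 12.* Alternate $A_1=J$ and $A_2=\begin{bmatrix}0&-2\\1/2&0\end{bmatrix}$ with equal deterministic sojourn times. If each sojourn lasts half a turn, the product over a cycle is $I$ and the exponent is zero. At twice that rate, the product $A_2A_1$ has the eigenvalue $-2$ and the exponent is positive. By (10), a positive real function that vanishes at one rate vanishes at all rates.

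## V. Conclusion

The MUSF index is built from Laplace transforms in the switching rate. For planar linear systems under reversible switching, the true mean growth has a stronger structure: after removal of the trace term, it is positive real. Periodic systems exhaust this class up to scaling and limits. The same contraction argument compares any two generators with a common stationary distribution and gives explicit stability conditions.

Two questions remain open here. For aperiodic coefficients, our comparison concerns the uniform exponent $\beta$, and we have not proved it for the pathwise exponent $\limsup_t t^{-1}\ln\|\Phi(t,0)\|$. In dimension three and higher, analyticity fails, and we do not know whether a comparison with a dimension-dependent constant holds.

## References

[1] Q. Liu, Y. He, and L. Jiang, "Mean uniformly stable function and its application to almost sure stability analysis of randomly switched time-varying systems," *IEEE Trans. Autom. Control*, vol. 70, no. 12, pp. 8258–8265, 2025; arXiv:2401.11655.

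[2] X. Feng, K. A. Loparo, Y. Ji, and H. J. Chizeck, "Stochastic stability properties of jump linear systems," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[3] P. Bolzern, P. Colaneri, and G. De Nicolao, "On almost sure stability of continuous-time Markov jump linear systems," *Automatica*, vol. 42, 2006.

[4] D. Chatterjee and D. Liberzon, "Stabilizing randomly switched systems," *SIAM J. Control Optim.*, vol. 49, 2011.

[5] X. Wu, Y. Tang, J. Cao, and X. Mao, "Stability analysis for continuous-time switched systems with stochastic switching signals," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[6] M. Benaïm, S. Le Borgne, F. Malrieu, and P.-A. Zitt, "On the stability of planar randomly switched systems," *Ann. Appl. Probab.*, vol. 24, 2014.

[7] S. D. Lawley, J. C. Mattingly, and M. C. Reed, "Sensitivity to switching rates in stochastically switched ODEs," *Commun. Math. Sci.*, vol. 12, 2014.

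[8] G. Lagasquie, "A note on simple randomly switched linear systems," arXiv:1612.01861, 2016.

[9] P. Monmarché and E. Strickler, "Asymptotic expansion of the invariant measure for Markov-modulated ODEs at high frequency," preprint, 2023.

[10] Y. Peres, "Analytic dependence of Lyapunov exponents on transition probabilities," in *Lyapunov Exponents*, Lecture Notes in Math., vol. 1486, Springer, 1991.

[11] A. Thiam, "Quantitative analyticity for Lyapunov exponents of random products of matrices with explicit polydiscs and Cauchy coefficient bounds," arXiv:2604.25168, 2026.

[12] E. H. Y. Tall, "Analyticity of Lyapunov exponents for mixed Markov quasi-periodic cocycles," arXiv:2608.01569, 2026.

[13] J. Faraut and K. Harzallah, "Distances hilbertiennes invariantes sur un espace homogène," *Ann. Inst. Fourier*, vol. 24, 1974.

[14] I. Goldsheid, "Exponential growth of products of non-stationary Markov-dependent matrices," *Int. Math. Res. Not.*, 2022.

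[15] M. Avellaneda and A. J. Majda, "An integral representation and bounds on the effective diffusivity in passive advection by laminar and turbulent flows," *Commun. Math. Phys.*, vol. 138, 1991.

[16] W. Cauer, "The Poisson integral for functions with positive real part," *Bull. Amer. Math. Soc.*, vol. 38, 1932.

[17] L. Arnold, G. Papanicolaou, and V. Wihstutz, "Asymptotic analysis of the Lyapunov exponent and rotation number of the random oscillator and applications," *SIAM J. Appl. Math.*, vol. 46, 1986.

[18] B. Bekka, P. de la Harpe, and A. Valette, *Kazhdan's Property (T)*. Cambridge Univ. Press, 2008.
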